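# Below the Rank Threshold, the LoRA Landscape Can Depend Arbitrarily on Rank and Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent theory for Low-Rank Adaptation (LoRA) treats adapter rank and data quality as interchangeable resources, linked by a restricted condition number $\kappa$. For a rank-one target, every rank above $(\kappa-1)^2/4$ is free of spurious local minima. We show that below this threshold the landscape obeys no general trade-off between rank and data. For each smaller rank, choose any two disjoint closed sets of data mixtures. We construct one logistic regression data set whose landscape is benign on the first set and has spurious local minima on the second, at all these ranks simultaneously. All mixtures have the same target and nearly the same condition number. For squared loss we obtain an exact classification: the sets of mixtures with a non-benign landscape are precisely the closed semialgebraic sets, chosen independently at each rank. Finally, selecting data to beat the threshold is NP-hard, even when some selection makes rank one sufficient.

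## 1 Introduction

Low-Rank Adaptation (Hu et al., 2022) fine-tunes a frozen weight matrix through an update $M=UV^\top$ whose factors have $r$ columns. The factorization saves memory but makes training nonconvex. Whether it creates spurious local minima depends on both the rank and the training data.

B. Zhang et al. (2026) connect these two choices through the LoRA-RIP constant $\delta$, or equivalently the restricted condition number $\kappa=(1+\delta)/(1-\delta)$. For a target of rank $r_\star$, they exclude spurious local minima when $r/r_\star>(\kappa-1)^2$. They then propose to reweight groups of examples so that a smaller rank suffices, and they ask how far their sufficient conditions are from necessary ones.

The worst-case form of this question is settled. Ouyang et al. (2025) and McRae and Zhang (2026) show that the sharp condition is $r/r_\star>(\kappa-1)^2/4$. A practitioner, however, has one pool of data and varies the rank and the mixture weights. The threshold leaves open what happens along such a sweep. The benign mixtures might form a connected region, or grow with the rank after a few exceptions, or be easy to find. Does any such structure hold below the threshold?

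In this work we show that none does.

**Main Contributions:**

- For cross-entropy with affine logits, the dependence of the landscape on rank and mixture can be prescribed arbitrarily, up to the sharp threshold (Theorem 4.1). The LoRA-RIP constant can be held nearly fixed, or made to favor the mixtures that have spurious minima.
- For squared loss, we characterize exactly which sets of mixtures can be non-benign (Theorem 4.2).
- It is NP-hard to distinguish pools in which some selection is benign at rank one from pools in which no reweighting improves on the threshold (Corollary 5.1).

## 2 Related Work

**LoRA theory.** Jang et al. (2024) study the linearized landscape, and Kim et al. (2025) use restricted curvature to treat nonlinear models. We follow the objective and the group-mixture model of B. Zhang et al. (2026). Our results are consistent with their theorem and limit how much can be added to it.

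**Low-rank optimization.** R. Y. Zhang (2022) proved the sharp threshold for symmetric factorizations. Ouyang et al. (2025) and McRae and Zhang (2026) proved it for asymmetric factorizations with weight decay. From this line of work we borrow the idea of placing a spurious point orthogonal to the target.

The closest result is Example 2 of McRae and Zhang. It is a single loss that is benign at small ranks and has a spurious minimum at a larger rank, as the restricted condition number grows with its order. We realize every pattern of ranks, without such growth, and control the dependence on the data at the same time. Our reduction to symmetric factors uses a penalty on $\|U-V\|^2$, as in Zhu et al. (2018).

**Data selection and universality.** Practical selection methods often use gradient information (Xia et al., 2024). Computing restricted isometry constants is NP-hard (Tillmann and Pfetsch, 2014), but in our hard instances the constant is known. Theorem 4.2 is a universality theorem in the tradition of Mnëv (1988). Representing polynomials by resolvents of linear pencils is classical (see Helton et al., 2006), and we prove the elementary version we need.

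## 3 Preliminaries

**LoRA on a data mixture.** We write $\|\cdot\|$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. An example has an affine logit $z(M)=z_0+\langle A,M\rangle$, where $M\in\mathbb R^{n\times n}$. Its loss is either the binary cross-entropy $\log(1+e^z)-qz$ with $q\in[0,1]$, or the squared loss $\frac12(z-y)^2$.

A *pool* consists of $G$ finite groups of examples, with average losses $\widehat L_1,\dots,\widehat L_G$. For $\pi$ in the probability simplex $\Delta\subset\mathbb R^G$, put $\widehat L_\pi=\sum_g\pi_g\widehat L_g$. Fix any $\lambda>0$ and $\mu\ge0$. The rank-$r$ objective is

$$
h_{\pi,r}(U,V)=\widehat L_\pi(UV^\top)+\frac\mu4\|U^\top U-V^\top V\|^2+\frac\lambda2\left(\|U\|^2+\|V\|^2\right),
$$

where $U,V\in\mathbb R^{n\times r}$. Its convex counterpart is $F_\pi(M)=\widehat L_\pi(M)+\lambda\|M\|_*$.

**Assumption 3.1 (Common target).** Each $\widehat L_g$ has a positive definite Hessian, and one rank-one matrix $M_\star$ minimizes $F_\pi$ for every $\pi\in\Delta$.

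All our pools satisfy this assumption. Reweighting therefore changes the landscape without changing the solution.

**Benign landscapes and traps.** A second-order stationary point (SOSP) has zero gradient and positive semidefinite Hessian. The pair $(\pi,r)$ is *benign* if every SOSP of $h_{\pi,r}$ satisfies $UV^\top=M_\star$. A *trap* is a local minimum with $\|UV^\top-M_\star\|>\|M_\star\|$, so it is farther from the target than the pretrained model is.

**The LoRA-RIP constant.** The convex set $\Omega_\pi=\{M:F_\pi(M)\le F_\pi(0)\}$ contains $M_\star$ and the product of every stationary point (Lemma B.1). It therefore contains every segment between them. Let $\alpha_k,\beta_k$ be the best constants such that

$$
\alpha_k\|H\|^2\le\nabla^2\widehat L_\pi(M)[H,H]\le\beta_k\|H\|^2
\qquad(M\in\Omega_\pi,\ \operatorname{rank}H\le k).
$$

Put $\kappa_k(\pi)=\beta_k/\alpha_k$. The LoRA-RIP constant is $(\kappa_k-1)/(\kappa_k+1)$.

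**Proposition 3.2 (Known threshold).** Under Assumption 3.1, the pair $(\pi,r)$ is benign whenever $r>(\kappa_{r+1}(\pi)-1)^2/4$.

This is the threshold of Ouyang et al. and of McRae and Zhang. Appendix B checks that curvature on $\Omega_\pi$ is enough for it.

## 4 Rank and Data Below the Threshold

### 4.1 Idea of the Construction

We first build losses for which every spurious SOSP is orthogonal to the target. Such a point must be an SOSP of an *inner problem* on the orthogonal complement. It must also pass a stability test against moving toward the target.

Solutions of the inner problem are spanned by leading eigenvectors of a matrix that is affine in $\pi$. Although the matrix is affine, its eigenvectors can encode any polynomial in $\pi$. We use this to decide which mixtures pass the test. Different ranks consult different blocks of the matrix, so their outcomes can be chosen independently.

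### 4.2 Main Landscape Results

**Theorem 4.1 (Arbitrary dependence on rank and data).** Let $G,R\ge1$. Let $\kappa(\pi)=\max_i\langle w_i,\pi\rangle$ for finitely many $w_i\in[1,\infty)^G$, for example a constant. Suppose that

$$
R<\frac{(\kappa(\pi)-1)^2}{4}\qquad\text{for all }\pi\in\Delta. \tag{1}
$$

For $r=1,\dots,R$, let $\mathcal B_r,\mathcal T_r$ be any two disjoint closed subsets of $\Delta$. For every $\varepsilon>0$, there is a cross-entropy pool satisfying Assumption 3.1 such that:

1. $(\pi,r)$ is benign for every $\pi\in\mathcal B_r$.
2. $h_{\pi,r}$ has a trap for every $\pi\in\mathcal T_r$.
3. $|\kappa_k(\pi)-\kappa(\pi)|\le\varepsilon$ for every $\pi$ and every $k\ge2$.
4. All predicted probabilities on $\Omega_\pi$ are within $\varepsilon$ of $1/2$.

There is also a squared-loss pool satisfying 1 and 2 with $\kappa_k(\pi)=\kappa(\pi)$ for all $k\ge2$.

By Proposition 3.2, the right side of (1) cannot be increased. Property 4 shows that softmax saturation plays no part.

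Theorem 4.1 leaves the mixtures outside $\mathcal B_r\cup\mathcal T_r$ unspecified. For squared loss we can specify every mixture. Recall that a set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities.

**Theorem 4.2 (Exact classification).** Let $k\ge R+1$ and $\kappa>1$ satisfy

$$
R+\frac{k-R}{\kappa}<\frac{(\kappa-1)^2}{4}. \tag{2}
$$

For sets $\mathcal T_1,\dots,\mathcal T_R\subseteq\Delta$, the following are equivalent.

(a) Each $\mathcal T_r$ is closed and semialgebraic.

(b) Some squared-loss pool satisfying Assumption 3.1 has $\mathcal T_r=\{\pi:(\pi,r)\text{ is not benign}\}$ for all $r\le R$.

The pool can be chosen so that $h_{\pi,r}$ has a trap whenever $\pi\in\mathcal T_r$, and $\kappa_j(\pi)=\kappa$ for all $\pi$ and $2\le j\le k$.

At the usual order $k=R+1$, condition (2) misses the sharp threshold by $1/\kappa$, which is less than a third of one unit of rank.

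## 5 Limits of Data Selection via Landscape Analysis

For squared loss, $\beta_k$ is convex in $\pi$ and $\alpha_k$ is concave. The mixtures certified by Proposition 3.2 thus form a convex set. By Theorem 4.2, the mixtures that are actually benign can form any relatively open semialgebraic set. Searching this set is hard.

**Corollary 5.1 (Hardness of data selection).** Fix rational $\lambda,\kappa$ and integers $R$ and $k\ge R+1$ satisfying (2). Consider squared-loss pools, given by the rational coefficients of their group losses, that satisfy Assumption 3.1 and $\kappa_k\equiv\kappa$. It is NP-hard to distinguish the following cases.

- The uniform mixture on some half of the groups is benign at every rank $1,\dots,R$.
- Every mixture has a trap at every rank $1,\dots,R$.

For example, $\kappa=10$, $R=20$ and $k=22$ satisfy (2). Proposition 3.2 certifies rank 21 for every mixture. It is NP-hard to decide whether the best selection makes rank 1 benign or still needs rank 21. The same exact match holds for every even $\kappa\ge10$, with $R=\kappa(\kappa-2)/4$ and $k=R+2$.

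## 6 Examples

**Rank sweep.** Apply Theorem 4.1 with one group, $\kappa=10$, $R=20$ and $\varepsilon=0.1$. We obtain a logistic regression problem with traps at ranks $2,4,\dots,20$ and a benign landscape at every other rank. Any other subset of $\{1,\dots,20\}$ can be used instead.

**Group balancing.** Take $G\ge2$, $R=20$ and $\kappa(\pi)=1+9G\max_g\pi_g$. The balanced mixture is the unique minimizer of $\kappa$. Choose $\mathcal T_r=\{\kappa\le11\}$ and $\mathcal B_r=\{\kappa\ge12\}$. Balancing a skewed mixture then improves LoRA-RIP and creates traps at all twenty ranks.

## 7 Conclusion

Above the sharp LoRA-RIP threshold, every mixture has a benign landscape. Below it, the dependence on rank and data can be arbitrary, and finding a benign selection is NP-hard. A general guarantee for data selection in this range must therefore use structure beyond restricted curvature.

## A Appendix Overview

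- Appendix B records standard facts about stationary points and proves Proposition 3.2.
- Appendix C develops the construction and proves Theorems 4.1 and 4.2.
- Appendix D proves Corollary 5.1.
- Appendix E states the limitations.

## B Detailed Proofs for Section 3

**Lemma B.1.** Under Assumption 3.1, let $(U,V)$ be stationary and put $M=UV^\top$. Then $U^\top U=V^\top V$ and $M\in\Omega_\pi$. If $M\ne M_\star$, then $\|M-M_\star\|\ge\|M_\star\|/\kappa_n(\pi)$.

*Proof.* Put $B=U^\top U-V^\top V$. The curve $(Ue^{\vartheta B},Ve^{-\vartheta B})$ preserves $M$. The derivative of $h_{\pi,r}$ along it is

$$
\lambda\|B\|^2+\mu\operatorname{tr}\big(B(U^\top U+V^\top V)B\big),
$$

so $B=0$.

Let $M=P_1\Sigma P_2^\top$ be a compact SVD, let $\Pi_i=I-P_iP_i^\top$, and let $S=\nabla\widehat L_\pi(M)$. Stationarity gives $S=-\lambda P_1P_2^\top+\Pi_1S\Pi_2$. Thus $\langle S,M\rangle=-\lambda\|M\|_*$, and convexity gives $F_\pi(M)\le F_\pi(0)$.

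Suppose $E=M-M_\star\ne0$. Put $S_\star=\nabla\widehat L_\pi(M_\star)$ and $D=S-S_\star$. Write $\Pi_1M_\star\Pi_2=\zeta pq^\top$ with $\zeta\ge0$ and unit vectors $p,q$, and put $\theta=-p^\top Sq-\lambda$. If $\zeta>0$, then $\|P_1P_2^\top+pq^\top\|_{\rm op}\le1$. In either case,

$$
\langle S,E\rangle\le\lambda\|M_\star\|_*-\lambda\|M\|_*+\theta\zeta .
$$

Since $-S_\star\in\lambda\,\partial\|M_\star\|_*$, we obtain

$$
\alpha_n\|E\|^2\le\langle D,E\rangle\le\theta\zeta,\qquad \theta\le-p^\top Dq. \tag{3}
$$

In particular $\theta,\zeta>0$ and $\theta\le\beta_n\|E\|$. As $M_\star$ has rank one,

$$
\zeta\|M_\star\|=\|\Pi_1M_\star\|\,\|M_\star\Pi_2\|\le\|E\|^2 .
$$

Substituting these bounds in (3) proves the last claim. ∎

*Proof of Proposition 3.2.* Suppose the point above is an SOSP, and write $\alpha=\alpha_{r+1}$, $\beta=\beta_{r+1}$. Let $v$ be a unit bottom eigenvector of $U^\top U$. The direction $(pv^\top,qv^\top)$ preserves balance, and the second-order condition along it gives $\theta\le\beta\sigma_r(M)$.

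Compress the segment-averaged Hessian to the matrices with columns in $\operatorname{col}M+\operatorname{col}M_\star$. This subspace contains $E$ and $pq^\top$, and the compression has spectrum in $[\alpha,\beta]$. Together with (3), this gives

$$
\theta^2+\alpha\beta\|E\|^2\le(\alpha+\beta)\theta\zeta. \tag{4}
$$

Since $\|E\|\ge\zeta$, it follows that $\theta\le\beta\zeta$.

Put $\omega=\|P_1^\top M_\star P_2\|$. The norms of the two off-diagonal blocks of $M_\star$ have product $\omega\zeta$. Hence

$$
\|E\|^2\ge(\sigma_1-\omega)^2+\sum_{i=2}^r\sigma_i^2+2\omega\zeta+\zeta^2\ge r\theta^2/\beta^2+\zeta^2 .
$$

Insert this in (4). The arithmetic–geometric mean inequality gives $4r\alpha^2\le(\beta-\alpha)^2$, contrary to the hypothesis. ∎

## C Detailed Proofs for Section 4

### C.1 Polynomials from linear pencils

A *pencil* is a symmetric matrix depending affinely on $\pi$. On $\Delta$, every affine function is linear, and every polynomial agrees with a homogeneous one of any sufficiently large degree $d$.

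Let $\mathcal F_d=\bigoplus_{j=0}^d(\mathbb R^G)^{\otimes j}$, and let $o$ be the unit vector of degree zero. Let $J(\pi)$ send $v$ to $v\otimes\pi$ in degrees below $d$, and to zero in degree $d$. The pencil $T(\pi)=J(\pi)+J(\pi)^\top$ has operator norm at most 2 on $\Delta$.

**Lemma C.1.** Let $p(\pi)=\langle c,\pi^{\otimes d}\rangle$ with $c$ of degree $d$. For $\tau>2$ and $\pi\in\Delta$,

$$
c^\top(\tau I-T(\pi))^{-1}o=\rho(\tau,\pi)\,p(\pi),\qquad\rho(\tau,\pi)\ge\tau^{-d-1}.
$$

*Proof.* We have $J\pi^{\otimes j}=\pi^{\otimes(j+1)}$ for $j<d$, and $J^\top\pi^{\otimes j}=|\pi|^2\pi^{\otimes(j-1)}$ for $j>0$. So every term of $\sum_i\tau^{-i-1}T^io$ is a nonnegative combination of the vectors $\pi^{\otimes j}$. The term $i=d$ contributes $\tau^{-d-1}\pi^{\otimes d}$. ∎

**Lemma C.2.** Every closed semialgebraic set $\mathcal T\subseteq\Delta$ has the form

$$
\mathcal T=\{\pi:\lambda_{\max}(D^+(\pi))\ge\lambda_{\max}(D^-(\pi))\}
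$$

for two pencils $D^\pm$.

*Proof.* For a polynomial $p$ as in Lemma C.1, put

$$
D^\pm=\begin{pmatrix}3&(o\pm c)^\top\\ o\pm c&T\end{pmatrix}.
$$

The top eigenvalue is at least 3. By the Schur complement, it is the unique zero in $(2,\infty)$ of the strictly increasing function

$$
\psi_\pm(\tau)=\tau-3-(o\pm c)^\top(\tau I-T)^{-1}(o\pm c).
$$

Since $\psi_--\psi_+=4\rho p$, the difference $\lambda_{\max}(D^+)-\lambda_{\max}(D^-)$ has the same sign as $p$.

Top eigenvalues of pencils are closed under addition, by Kronecker sums, and under maxima, by direct sums. Their differences are closed under negation. They are also closed under maxima, because

$$
\max(f_1-g_1,f_2-g_2)=\max(f_1+g_2,f_2+g_1)-(g_1+g_2),
$$

and hence under minima.

Finally, every closed semialgebraic set is a finite union of sets $\{p_1\ge0,\dots,p_m\ge0\}$ (Bochnak et al., 1998, Theorem 2.7.2). Use minima for the intersections and maxima for the union. ∎

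### C.2 Reduction to the inner problem

Let $n=N+1$ and $Z=e_0e_0^\top$. Write a symmetric matrix as $E=\begin{pmatrix}x&b^\top\\ b&Y\end{pmatrix}$, with $Y$ of size $N$. We use positive definite quadratic forms

$$
\mathcal Q(E)=\mathcal Q^0(x,Y)+2b^\top Qb,\qquad
\mathcal Q^0(x,Y)=\gamma x^2+2x\langle C,Y\rangle+\mathcal P(Y), \tag{5}
$$

where $C,Q$ are symmetric matrices and $\mathcal P$ is a quadratic form. We require that, for some $\xi>0$,

$$
\mathcal Q^0(1,-\xi ww^\top)<2\xi\,w^\top Qw\qquad\text{for all unit vectors }w. \tag{6}
$$

Put $f(X)=\frac12\mathcal Q(XX^\top-Z)$ and $\phi(Y)=\frac12\mathcal Q^0(-1,Y)$. The *inner problem* is to minimize $\phi(WW^\top)$ over $W\in\mathbb R^{N\times r}$. It is coercive, so it has a global minimizer. For $X=\begin{pmatrix}u^\top\\ W\end{pmatrix}$, expansion gives

$$
f(X)=\phi(WW^\top)+u^\top\Gamma(W)u+\frac\gamma2|u|^4, \tag{7}
$$

where

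$$
\Gamma(W)=W^\top QW-\big(\gamma-\langle C,WW^\top\rangle\big)I_r .
$$

**Lemma C.3.** If $X$ is an SOSP of $f$ and $XX^\top\ne Z$, then $u=0$, the matrix $W$ is an inner SOSP, and $\Gamma(W)\succeq0$.

*Proof.* Suppose $u\ne0$. After multiplying $X$ on the right by an orthogonal matrix, we may assume $u=(\sqrt m,0,\dots,0)^\top$ with $m>0$. Write the first column of $W$ as $\sqrt y\,w$ with $|w|=1$.

If $y>0$, replace $(m,y)$ by $(m+\vartheta,y-\xi\vartheta)$. Along this smooth curve, $f$ equals

$$
\tfrac12\mathcal Q^0\big(m-1+\vartheta,\;WW^\top-\xi\vartheta ww^\top\big)+(m+\vartheta)(y-\xi\vartheta)\,w^\top Qw .
$$

Its second derivative is negative by (6), which is impossible at an SOSP.

If $y=0$, then $e_0\in\operatorname{col}X$. Let $S$ be the gradient of $\frac12\mathcal Q$ at $E=XX^\top-Z$. Stationarity gives $SX=0$, so $\mathcal Q(E)=\langle S,XX^\top-Z\rangle=0$. This forces $E=0$, a contradiction.

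Thus $u=0$, and the other claims follow from (7). ∎

We also record the inner optimality conditions. At a stationary $W$, the matrix $Y=WW^\top$ satisfies

$$
\nabla\phi(Y)\,Y=0,\qquad\mathcal P(Y)=\langle C,Y\rangle. \tag{8}
$$

At an SOSP, for every $w$ and every unit vector $v$, the direction $wv^\top$ gives

$$
2w^\top\nabla\phi(Y)w+\mathcal P\big(w(Wv)^\top+(Wv)w^\top\big)\ge0. \tag{9}
$$

### C.3 Transfer to LoRA

Let $\mathcal Q_\pi$ be affine in $\pi$, satisfy (5) and (6), and obey $\mathcal Q_\pi\ge\|\cdot\|^2$. Choose affine weights $\varpi_{ij}(\pi)=\varpi_{ji}(\pi)\ge1$, and set

$$
\mathcal H_\pi(H)=\mathcal Q_\pi(\operatorname{sym}H)+\mathcal K_\pi(\operatorname{skew}H),\qquad
\mathcal K_\pi(B)=\sum_{i\ne j}\varpi_{ij}(\pi)B_{ij}^2 .
$$

Choose $\Lambda$ with $\mathcal H_\pi\le\Lambda\|\cdot\|^2$ for all $\pi$. The *normalized problem* has loss

$$
\bar L_\pi(M)=\tfrac12\mathcal H_\pi(M-Z)-\Lambda\operatorname{tr}M,
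$$

weight decay $\Lambda$, and any balancing weight $\bar\mu\ge0$. Its target is $Z$ for every $\pi$, because $\|M\|_*\ge\operatorname{tr}M$ with equality at $Z$.

Write $U=X+\Theta$ and $V=X-\Theta$. Apart from the balancing term, the objective is

$$
\bar h=\tfrac12\mathcal Q_\pi(XX^\top-\Theta\Theta^\top-Z)+\tfrac12\mathcal K_\pi(\Theta X^\top-X\Theta^\top)+2\Lambda\|\Theta\|^2. \tag{10}
$$

**Lemma C.4.** (a) If no inner SOSP has $\Gamma\succeq0$, the normalized problem is benign.

(b) If an inner global minimizer $W_0$ has $\Gamma(W_0)\succ0$, then $U=V=\begin{pmatrix}0\\ W_0\end{pmatrix}$ is a trap. Near this point, for some $c_0>0$,

$$
\bar h\ge\phi(WW^\top)+c_0|u|^2+\tfrac\Lambda2\|\Theta\|^2. \tag{11}
$$

*Proof.* (a) At a stationary point, Lemma B.1 shows that the balancing term has zero gradient and that $\mathcal H_\pi(M-Z)\le\mathcal H_\pi(Z)\le\Lambda$. So the gradient $S$ of $\frac12\mathcal Q_\pi$ at $\operatorname{sym}M-Z$ has $\|S\|\le\Lambda$. Differentiating (10) under scaling of $\Theta$ gives

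$$
0\ge-2\langle S,\Theta\Theta^\top\rangle+4\Lambda\|\Theta\|^2\ge2\Lambda\|\Theta\|^2 .
$$

Hence $U=V$. On this subspace the objective is $f$, and Lemma C.3 applies.

(b) The point is stationary for $f$, so convexity gives $\mathcal Q_\pi(XX^\top-Z)\le\mathcal Q_\pi(Z)$ there. The gradient $S$ of $\frac12\mathcal Q_\pi$ at $XX^\top-Z$ therefore has norm at most $3\Lambda/2$ nearby. Convexity and (10) give $\bar h\ge f(X)+\frac\Lambda2\|\Theta\|^2$, and (7) gives (11).

Equality holds in (11) at the point itself, where the balancing term also vanishes. So it is a local minimum. Finally, $\Gamma(0)\prec0$ implies $W_0\ne0$, and the squared distance to $Z$ is $1+\|W_0W_0^\top\|^2>1$. ∎

**Realization by examples.** Let $\mathcal H_g$ be the form at the $g$th vertex of $\Delta$, and let $m=n^2$. Choose a basis $A_{g1},\dots,A_{gm}$ of $\mathbb R^{n\times n}$ and numbers $y_{gi}$ such that

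$$
\mathcal H_g(H)=\frac1m\sum_i\langle A_{gi},H\rangle^2,\qquad \Lambda I=\frac1m\sum_iy_{gi}A_{gi}. \tag{12}
$$

Put $\sigma=\Lambda/\lambda$. Give group $g$ the logits $\langle A_{gi},M/\sigma-Z\rangle$ and the labels $y_{gi}$. Under squared loss, $\widehat L_\pi(\sigma M)=\bar L_\pi(M)$ up to a constant. Scaling both factors by $\sqrt\sigma$ turns $h_{\pi,r}$ into the normalized objective. Thus Lemma C.4 applies to this pool, with $M_\star=\sigma Z$.

### C.4 Proof of Theorem 4.1

By the Stone–Weierstrass theorem, there are polynomials $p_r(\pi)=\langle c_r,\pi^{\otimes d}\rangle$ with $p_r\ge1$ on $\mathcal T_r$ and $p_r\le-1$ on $\mathcal B_r$. The common degree $d$ can be as large as we wish. Let

$$
\mathbb R^N=\bigoplus_{j=1}^R(\mathbb Re_j\oplus\mathcal F_d),\qquad P=\sum_{j=1}^Re_je_j^\top,\qquad t=\langle P,Y\rangle .
$$

**Step 1: A form at the threshold.** Put $s=1+\sqrt R$ and $a=1+2\sqrt R$. In (5), take

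$$
\gamma=s^2,\qquad\mathcal P(Y)=a\|Y\|^2+\omega t^2 .
$$

The *base form* has $\omega=1$, $C=sP$ and $Q=saI$. On the plane spanned by $Z$ and $P/\sqrt R$, its matrix is

$$
\begin{pmatrix}s^2&s\sqrt R\\ s\sqrt R&s^2\end{pmatrix},
$$

with eigenvalues $s$ and $sa$. Its other eigenvalues are $a$ and $sa$. Its condition number is therefore $a$, which is smaller than $\min_\pi\kappa(\pi)$ by (1). It satisfies (6) with $\xi=s$, since $as^2+s^2<2as^2$.

Both strict inequalities survive small perturbations. We keep all the perturbations below within this range.

**Step 2: One marginal direction at each rank.** Choose $\omega<1$ close to 1, and then $C_1>\dots>C_R$ close to $s$. For $j\le r\le R$, define

$$
t_r=\frac{C_1+\dots+C_r}{a+\omega r},\qquad
y_{jr}=\frac{C_j-\omega t_r}{a},\qquad
\bar q_{jr}=\frac{s^2-\sum_{i\le r}C_iy_{ir}}{y_{jr}} .
$$

If all $C_j$ equal $s$, then $\bar q_{jr}=s(a-(1-\omega)r)$, which is close to $sa$ and strictly decreasing in $r$. We may therefore choose the $C_j$ so that

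$$
\bar q_{jj}>\bar q_{jr}\quad(j<r),\qquad
\theta:=C_R-\omega\bar t>0,\quad\text{where }\bar t=\frac{RC_1}{a+\omega R}. \tag{13}
$$

Let $C$ and $Q$ be block diagonal, with $j$th blocks

$$
C^{(j)}(\pi)=\begin{pmatrix}C_j&\eta\,o^\top\\ \eta\,o&\eta_1T(\pi)\end{pmatrix},\qquad
Q^{(j)}=\begin{pmatrix}\bar q_{jj}&\eta_1c_j^\top\\ \eta_1c_j&saI\end{pmatrix}.
$$

Fix a small $\eta_1\in(0,\theta/2)$. The parameter $\eta>0$ is chosen last.

**Step 3: Inner SOSPs at $\eta=0$.** We have $\nabla\phi(Y)=aY-K$, where $K=C-\omega tP$. By (8), $Y$ commutes with $K$, and $aY=K$ on the range of $Y$. Consequently

$$
at\le a\operatorname{tr}Y\le R\max\{C_1-\omega t,\;2\eta_1\}.
$$

Since $2\eta_1<\theta\le a\bar t/R$, this implies $t\le\bar t$. Hence $C_j-\omega t\ge\theta>2\eta_1$ for every $j$. The top $R$ eigenvalues of $K$ are thus simple, with eigenvectors $e_1,\dots,e_R$ in that order. These are also eigenvectors of $Y$.

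Suppose $Ye_j=0$ for some $j\le r$. Then at most $r-1$ eigenvalues of $aY$ are as large as $C_r-\omega t$. So a unit bottom eigenvector $v$ of $W^\top W$ satisfies $a|Wv|^2<C_j-\omega t$. With $w=e_j$, the left side of (9) is

$$
-2(C_j-\omega t)+2a|Wv|^2<0,
$$

a contradiction. Every inner SOSP therefore has $Y=Y_r:=\sum_{j\le r}y_{jr}e_je_j^\top$.

**Step 4: The stability test for small $\eta$.** Inner stationary points are uniformly bounded by (8), and limits of SOSPs are SOSPs. So as $\eta\to0$, every inner SOSP has $Y\to Y_r$, uniformly in $\pi$.

Let $(\nu_j,w_j)$, for $j\le r$, be the leading eigenpairs of $K$. They remain simple, and $w_j$ lies in block $j$. By (8), $Y=a^{-1}\sum_{j\le r}\nu_jw_jw_j^\top$. The eigenvalue equation in block $j$ gives

$$
\nu_j=C_j-\omega t+O(\eta^2),\qquad
w_j=e_j+\eta(\nu_jI-\eta_1T)^{-1}o+O(\eta^2),
$$

uniformly in $\pi$.

Substituting in $t=\langle P,Y\rangle$ gives $t=t_r+O(\eta^2)$, and hence $\nu_j=ay_{jr}+O(\eta^2)$. The quantity $\langle C,Y\rangle=a^{-1}\sum_j\nu_j^2+\omega t^2$ also changes by only $O(\eta^2)$.

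Since $Q$ is block diagonal, the eigenvalues of $W^\top QW$ are $a^{-1}\nu_j\,w_j^\top Qw_j$. By Lemma C.1, the eigenvalues of $\Gamma(W)$ are therefore

$$
y_{jr}\Big[\bar q_{jj}-\bar q_{jr}+2\eta\,\rho(ay_{jr}/\eta_1,\pi)\,p_j(\pi)\Big]+O(\eta^2),\qquad j\le r .
$$

Fix $\eta$ small enough. For $j<r$, these numbers are positive by (13). For $j=r$, the sign is that of $p_r(\pi)$ whenever $|p_r(\pi)|\ge1$, because $\rho$ is bounded below. Thus every inner SOSP has $\Gamma\succ0$ if $\pi\in\mathcal T_r$, and none has $\Gamma\succeq0$ if $\pi\in\mathcal B_r$.

**Step 5: Squared loss.** Rescale $\mathcal Q_\pi$ by a constant so that its spectrum lies in $[1,\min_\pi\kappa(\pi)]$. Let the weights $\varpi_{ij}$ run through the constant 1 and all the linear functions defining $\kappa(\pi)$. There are enough pairs $\{i,j\}$ when $d$ is large.

The extreme eigenvalues of $\mathcal H_\pi$ are then $1$ and $\kappa(\pi)$, and both are attained on skew matrices of rank two. Lemma C.4 and (12) complete the squared-loss case.

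**Step 6: Cross-entropy.** For small $\varsigma>0$, put $\sigma=\varsigma^2\Lambda/\lambda$. With the data in (12), use the logits and labels

$$
z_{gi}(M)=2\varsigma\langle A_{gi},M/\sigma-Z\rangle,\qquad q_{gi}=\frac{1+\varsigma y_{gi}}2 .
$$

Up to a constant, $\varsigma^{-2}\widehat L_\pi(\sigma M)=\ell_{\pi,\varsigma}(M)-\Lambda\operatorname{tr}M$, where

$$
\ell_{\pi,\varsigma}(M)=\frac1{m\varsigma^2}\sum_{g,i}\pi_g\log\cosh\big(\varsigma\langle A_{gi},M-Z\rangle\big).
$$

This function is nonnegative, has a positive definite Hessian, and vanishes at $Z$. So Assumption 3.1 holds with $M_\star=\sigma Z$.

As $\varsigma\to0$, the function $\ell_{\pi,\varsigma}$ tends to $\frac12\mathcal H_\pi(M-Z)$ in $C^2$ on compact sets, uniformly in $\pi$. Likewise, up to a constant, $\varsigma^{-2}h_{\pi,r}(\sqrt\sigma U,\sqrt\sigma V)$ tends to (10), since the rescaled balancing weight $\mu\sigma^2/\varsigma^2$ tends to zero.

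The convex sets $\{\ell_{\pi,\varsigma}\le\ell_{\pi,\varsigma}(0)\}$ contain $Z$ and eventually miss the sphere $\|M-Z\|=2\sqrt\Lambda$. They contain $\Omega_\pi/\sigma$, which therefore lies in a fixed ball. Properties 3 and 4 follow.

Suppose property 1 failed along a sequence $\varsigma\to0$. By Lemma B.1, the rescaled spurious SOSPs would be bounded, and their products would stay away from $Z$. A subsequence would converge to a spurious SOSP of (10) at some $\pi\in\mathcal B_r$. This contradicts Step 5.

For property 2, fix $\pi\in\mathcal T_r$. Let $\mathcal X$ be the compact set of traps arising from all inner global minimizers. By (11), it has a compact neighborhood on whose boundary $\bar h$ strictly exceeds its value on $\mathcal X$. We may take this neighborhood inside $\{\|UV^\top-Z\|>1\}$. The strict inequality persists for nearby $\pi$ and small $\varsigma$, so the perturbed objective has an interior local minimum. A finite cover of $\mathcal T_r$ finishes the proof. ∎

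### C.5 Proof of Theorem 4.2

**(b) implies (a).** The objective is a polynomial in $(\pi,U,V)$. The non-benign set is thus a projection of a semialgebraic set, and is semialgebraic by the Tarski–Seidenberg theorem. By Lemma B.1, spurious SOSPs are uniformly bounded and their products stay uniformly away from $M_\star$. Taking limits shows that the set is closed.

For the converse, take pencils $D_r^\pm$ representing $\mathcal T_r$ as in Lemma C.2. All implied constants below depend only on $\kappa,k,R$.

**Step 1: Parameters.** Put $\xi=(\kappa-1)/2$. Condition (2) is equivalent to the existence of $\chi$ with

$$
\frac{\xi^2+k}{\kappa-1}<\chi<\kappa\xi-\xi^2-R. \tag{14}
$$

For $0\le j\le R$, put

$$
y_j=\frac{\xi}{\chi+j},\qquad t_j=jy_j,\qquad\bar q_j=\frac{\chi+\xi^2+j}{\xi}.
$$

Let $q_-=\bar q_1/2$. By (14), we can choose $q_+$ so that $1<q_-<\bar q_r<q_+<\kappa$ for all $1\le r\le R$.

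The numbers $t_j$ are distinct. Let $d_0$ be their minimum separation, and scale all the pencils by one positive factor so that $\|D_j^\pm\|_{\rm op}\le d_0^2/8$ on $\Delta$.

**Step 2: The form.** Let $\mathbb R^N=\bigoplus_{j=1}^R(\mathcal E_j^+\oplus\mathcal E_j^-)$, where $\mathcal E_j^\pm$ is the space on which $D_j^\pm\otimes I_R$ acts. On $\mathcal E_j^\pm$, define

$$
K_0(\pi)=D_j^\pm(\pi)\otimes I_R-t_j^2I,\qquad K_1=2t_jI,\qquad Q=q_\pm I .
$$

Now write $t=\operatorname{tr}Y$. With $\eta=\eta_0/N$ for a small constant $\eta_0>0$, take

$$
\mathcal Q^0_\pi(x,Y)=x^2+\|Y\|^2+\frac{(\xi x+t)^2}{\chi}+2\eta\,\langle xK_0(\pi)-tK_1,\,Y\rangle .
$$

The last term is $O(\eta_0)(x^2+\|Y\|^2)$. Without it, $\mathcal Q_\pi\ge\|\cdot\|^2$, and (6) holds because $1+\xi^2<2\xi q_-$. So (6) holds for small $\eta_0$.

Let $E=\operatorname{sym}H$ with $\operatorname{rank}H\le k$. The quadratic form of its block $Y$ vanishes on a subspace of codimension at most $k$. So $Y$ has at most $k$ eigenvalues of each sign, and $|t|\le\sqrt k\,\|Y\|$. Therefore

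$$
\mathcal Q_\pi(E)\le\Big(\max\Big\{1+\frac{\xi^2+k}{\chi},\,q_+\Big\}+O(\eta_0)\Big)\|E\|^2 .
$$

The maximum is below $\kappa$ by (14). A constant multiple of $\mathcal Q_\pi$ thus has lower bound 1 everywhere and upper bound $\kappa$ on these matrices. Use that multiple in Section C.3, with one weight $\varpi_{ij}$ equal to $\kappa$ and the others equal to 1. Then $\kappa_j(\pi)=\kappa$ for $2\le j\le k$. The multiple affects neither the inner SOSPs nor the sign of $\Gamma$, so we omit it below.

**Step 3: The trace identifies the rank.** Put $K=K_0+tK_1$. Then

$$
\phi(Y)=\frac12+\frac12\|Y\|^2+\frac{(t-\xi)^2}{2\chi}-\eta\langle K,Y\rangle, \tag{15}
$$

$$
\nabla\phi(Y)=Y-\Big(\frac{\xi-t}{\chi}+\eta\langle K_1,Y\rangle\Big)I-\eta K .
$$

Let $W$ be an inner SOSP at search rank $r\le R$, and let $j=\operatorname{rank}W$. We have $\langle C,Y\rangle\le\sqrt R\,\|C\|_{\rm op}\|Y\|$, so (8) gives $\|Y\|=O(1)$.

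By (8) again, each nonzero eigenvalue of $Y$ is $(\xi-t)/\chi+O(\eta)$. Summing these eigenvalues gives $(\xi-t)/\chi=y_j+O(\eta)$.

If $j<r$, take unit vectors $v\in\ker W$ and $w\in\ker Y$. The left side of (9) is then $-2y_j+O(\eta)<0$. Hence $j=r$, and

$$
W^\top W=y_rI+O(\eta),\qquad t=t_r+O(\eta),\qquad\gamma-\langle C,Y\rangle=y_r\bar q_r+O(\eta).
$$

In particular,

$$
\operatorname{col}W\subseteq\mathcal E_r^\pm\quad\Longrightarrow\quad\Gamma(W)=y_r(q_\pm-\bar q_r)I+O(\eta). \tag{16}
$$

This matrix is positive definite for the sign $+$ and negative definite for the sign $-$.

**Step 4: The pencils decide stability.** On $\mathcal E_j^\pm$,

$$
K=D_j^\pm\otimes I_R+\big(t^2-(t-t_j)^2\big)I .
$$

For small $\eta_0$ we have $|t-t_r|\le d_0/4$. The eigenvalues of $K$ are then at least $t^2-3d_0^2/16$ when $j=r$, and at most $t^2-7d_0^2/16$ otherwise. So the top eigenspace $\mathcal V$ of $K$ is that of $(D_r^+\oplus D_r^-)\otimes I_R$. It has dimension at least $R$.

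We claim that $\operatorname{col}W\subseteq\mathcal V$. By (8), $Y$ and $K$ commute, so they have a common orthonormal eigenbasis. Suppose a basis vector $w\notin\mathcal V$ has $Yw=yw$ with $y>0$. Since $\operatorname{rank}Y\le R$, some basis vector $w'\in\mathcal V$ has $Yw'=0$. Rotate $w$ toward $w'$ by an angle $\vartheta$. This preserves $t$ and $\|Y\|$, and it changes (15) by

$$
-\eta y\,(w'^\top Kw'-w^\top Kw)\sin^2\vartheta .
$$

That contradicts the second-order condition, proving the claim.

If $\pi\notin\mathcal T_r$, then $\mathcal V\subseteq\mathcal E_r^-$. By (16) and Lemma C.4(a), the pair $(\pi,r)$ is benign.

If $\pi\in\mathcal T_r$, then $\dim(\mathcal V\cap\mathcal E_r^+)\ge R$. Take an inner global minimizer and rotate its columns within $\mathcal V$ into $\mathcal E_r^+$. This preserves (15), so the result is again a global minimizer. By (16) and Lemma C.4(b), it gives a trap. ∎

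## D Proof for Section 5

We reduce from Max-Cut, which asks whether a graph has a cut with at least $\ell$ edges and is NP-complete (Garey et al., 1976).

Create two groups $(v,+)$ and $(v,-)$ for each vertex $v$. Put $x_v=\pi_{v,+}-\pi_{v,-}$, and let $d=(x_u-x_v)_{uv}$ be indexed by the edges. Choose a rational $\theta>0$ of polynomial size with $4(\ell-1)\le\theta^2<4\ell$. For every $r\le R$, use the pencils

$$
D_r^+=\theta\operatorname{Diag}(x,-x),\qquad D_r^-=\begin{pmatrix}0&d^\top\\ d&0\end{pmatrix}.
$$

Their top eigenvalues are $\theta\|x\|_\infty$ and $|d|$.

Apply the construction of Section C.5. The dimension $N$ is polynomial in the size of the graph. The numbers $\chi,q_+,\eta_0$ and the normalizing multiple can be fixed rationals, and we may take $\Lambda=O(N)$. The group losses are therefore computable in polynomial time. At every rank $r\le R$, a mixture is benign if $|d|>\theta\|x\|_\infty$ and has a trap otherwise.

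By convexity, the maximum of $|d|^2$ over $\|x\|_\infty\le1$ is attained at a sign vector. It equals four times the size of a maximum cut.

If every cut has fewer than $\ell$ edges, then $|d|\le\theta\|x\|_\infty$ for every mixture, so every mixture has a trap. Otherwise, take a cut with at least $\ell$ edges, and select for each vertex the group that names its side. The uniform mixture on these groups satisfies $|d|>\theta\|x\|_\infty$ and is benign. ∎

## E Limitations

Our pools are worst-case constructions with rank-one targets, and their dimension grows with the complexity of the prescribed sets. The construction chooses the scale of the target, and the loss gradient there is $-\lambda I$. The loss gaps and the basins of the traps can be small. We make no claim about natural data, or about how often training from a standard initialization reaches a trap. Theorem 4.2 and Corollary 5.1 are proved for squared loss, and we do not know the best possible correction term in (2).
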